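# A sharp radius for global least squares estimation of nonparametric regression models with ARMA errors

Claude

*Autonomous unpublished manuscript*

**Abstract** A spline regression with autoregressive and moving average (ARMA) errors can be fitted by minimizing one conditional sum of squares over all parameters. The existing theory concerns a suitable local minimizer. We determine how far it extends to the global minimizer when the inverse roots of the fitted moving average polynomial range over a disc of radius $\rho\ge1$. We assume an identifiable, causal and invertible error model of known orders, an exogenous mixing covariate, and atomless innovations with finite variance. There is a critical radius $\rho_*\in(1,e^{1/q}]$, where $q\ge1$ is the moving average order, such that the global minimizer is oracally efficient if and only if $\rho\le\rho_*$. For finite $\rho>\rho_*$, the ARMA estimator is inconsistent. Moreover, with the usual number of knots, the squared error for an $\alpha$-smooth mean function is then of order at least $n^{-1/(2\alpha+1)}$, instead of $n^{-2\alpha/(2\alpha+1)}$. For pure moving averages we determine $\log\rho_*$ up to absolute constants. When the mean function is known, the failure is governed by the zeros of a random power series.

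**Keywords** nonparametric model with correlated errors · conditional least squares · noninvertibility · random power series · splines

## 1 Introduction

Regression with a smooth mean and serially correlated errors is a standard model in time series analysis. It takes the form
$$Y_t=g_0(X_t)+\epsilon_t,\qquad t=1,\dots,n,\tag{1}$$
where $\{\epsilon_t\}$ is an ARMA process. Shao and Yang (2017) studied a sequential fit of such a model. Zheng, Cui and Wu (2024) proposed to estimate the spline and ARMA coefficients together, by minimizing the conditional sum of squares. Following the local approach of Davis and Dunsmuir (1997), they showed that some local minimizer attains the rate of Stone (1982) for $g_0$. It is also oracally efficient, meaning that the ARMA estimator has the limit law available when $g_0$ is known. The criterion is not convex, however, and their theory does not say whether this local minimizer is the global one.

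Global results are classical when there is no nonparametric component. Hannan (1973) proved consistency of Gaussian-type estimators under root restrictions. Macpherson and Fuller (1983) proved consistency of least squares for the MA(1) parameter on $[-1,1]$. It is also well known that the *unconditional* sum of squares, in which presample innovations are fitted, needs a root restriction, because reflecting a root merely rescales it; see Osborn (1976) on root restrictions and Davis and Song (2011) on fitted initial values. The *conditional* criterion appears to protect itself. Its initial values are fixed at zero, so its recursion typically explodes at a noninvertible parameter.

We show that this protection fails beyond a sharp radius. An explosive mode is removed by one linear constraint, which involves essentially only the first few residuals. A spline can meet the constraint with a narrow spike, whose cost is negligible as the number of knots grows. The recursion then acts as a two-sided filter, of the kind used for noninvertible models by Lii and Rosenblatt (1992). It uses future observations, and its residual variance can fall below the innovation variance.

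Up to the critical radius, the conclusions of Zheng et al. (2024) hold for every global minimizer, under weaker moment and mixing conditions than theirs. Beyond it, both their convergence rate and their limit law fail. In one of their simulation models, allowing $|\theta_1|\le1.05$ is already too much. To our knowledge, neither the critical radius nor the limit of the conditional criterion beyond it has been identified before, even for a known mean.

Section 2 defines the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model setup and estimation method

For $\gamma=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)^\top\in\mathbb R^{p+q}$, write
$$\phi(z)=1-\sum_{i=1}^p\phi_iz^i,\qquad \theta(z)=1+\sum_{j=1}^q\theta_jz^j=\prod_{j=1}^q(1-\lambda_jz).$$
We identify $\gamma$ with $(\phi,\theta)$ and call the $\lambda_j$ the inverse roots of $\theta$. The errors are the stationary solution of $\phi_*(B)\epsilon_t=\theta_*(B)\zeta_t$, where $B$ is the backshift operator. The true parameter is $\gamma_*$, and $\psi=\theta_*/\phi_*$.

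Let $\mathbf B(x)$ be the vector of $J$ normalized B-splines of order $\kappa$ on $[0,1]$, with deterministic knots of bounded mesh ratio. Let $W$ be the matrix with rows $\mathbf B(X_t)^\top$. Put $r_t=Y_t-\beta^\top\mathbf B(X_t)$, and define $u_t$ by
$$\theta(B)u_t=\phi(B)r_t,\quad 1\le t\le n,\qquad u_t=r_t=0\ \text{ for }t\le0 .$$
The criterion of Zheng et al. (2024) is $\mathcal L_n(\beta,\gamma)=\sum_{t=1}^nu_t^2$. For $1\le\rho\le\infty$, let
$$\Xi_\rho=\{\gamma:\max_j|\lambda_j|\le\rho\}.$$
Thus $\Xi_1$ is the closed invertibility region and $\Xi_\infty=\mathbb R^{p+q}$. The autoregressive coefficients are unrestricted.

For finite $\rho$, let $(\hat\beta,\hat\gamma)$ be any measurable global minimizer of $\mathcal L_n$ on $\mathbb R^J\times\Xi_\rho$, and put $\hat g=\hat\beta^\top\mathbf B$. We show below that a minimizer exists with probability tending to one.

## 3 Asymptotic properties

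Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. An integral without limits is the average over $\mathbb T$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_X$ for the $L_2$ norm under the law of $X_t$. The positive constants $c$ and $C$ may change from line to line. We use the following conditions.

**(A1)** $g_0$ has a bounded $\alpha$th derivative for an integer $\alpha\ge1$. Also $\kappa\ge\alpha$ and $J\asymp n^{1/(2\alpha+1)}$.

**(A2)** $q\ge1$. The polynomials $\phi_*$ and $\theta_*$ have no common zero and no zero in $\overline{\mathbb D}$, and $\deg\phi_*=p$ or $\deg\theta_*=q$.

**(A3)** The $\zeta_t$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of $\{X_t\}$.

**(A4)** $\{X_t\}$ is strictly stationary and $\beta$-mixing with summable coefficients. Its marginal law on $[0,1]$ is atomless, and the smallest eigenvalue of $E[\mathbf B(X_t)\mathbf B(X_t)^\top]$ is at least $c/J$.

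*Remark 1* By (A1), there is a spline $g_*=\beta_*^\top\mathbf B$ with $\|g_*-g_0\|_\infty\le CJ^{-\alpha}$ (de Boor 1978). The degree requirement in (A2) is the usual identifiability condition. It gives the following fact: if polynomials of degrees at most $p$ and $q$ satisfy $\phi\theta_*=\theta\phi_*$, then $(\phi,\theta)$ is a constant multiple of $(\phi_*,\theta_*)$.

*Remark 2* Conditions (A3) and (A4) are weaker than (C3) and (C4) of Zheng et al. (2024). In particular, their eigenvalue condition on the filtered basis implies ours by Minkowski's inequality. Condition (A3) covers the $t_3$ innovations of their simulations.

Define
$$V(\gamma)=\int\Big|\frac{\phi\psi}{\theta}\Big|^2\in(0,\infty],\qquad m(\rho)=\min_{\Xi_\rho}V,\qquad \rho_*=\sup\{\rho\ge1:m(\rho)=1\}.\tag{2}$$
Let $\mathcal M_\rho$ be the set of minimizers of $V$ on $\Xi_\rho$. Proposition 1 shows that it is nonempty for finite $\rho$ and that $1<\rho_*<\infty$. Let $Q_t$ have entries $\phi_*^{-1}(B)\zeta_{t-i}$, $1\le i\le p$, and $\theta_*^{-1}(B)\zeta_{t-j}$, $1\le j\le q$. Put $\Sigma=E[Q_tQ_t^\top]$.

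**Theorem 1** *Assume (A1)–(A4). Suppose that $1\le\rho<\rho_*$, or that $\rho=\rho_*$ and the law of $\zeta_t$ is atomless. Then*
$$\|\hat g-g_0\|_X^2=O_p\big(n^{-2\alpha/(2\alpha+1)}\big),\qquad \|\hat g-g_0\|_\infty\to_p0,\qquad \sqrt n(\hat\gamma-\gamma_*)\to_dN(0,\sigma^2\Sigma^{-1}).$$

The next theorem shows that this range of $\rho$ cannot be enlarged. It involves
$$F(z)=\sum_{t\ge1}\epsilon_tz^{t-1}\quad(z\in\mathbb D),\qquad Z_\rho=(1-\rho^{-1})\min_{|z|=1/\rho}|F(z)| .$$

**Theorem 2** *Assume (A1)–(A4).*

*(i) If $\rho_*<\rho<\infty$, then the largest modulus of the inverse roots of $\hat\theta$ tends to $\rho$ in probability, and $n^{-1}\mathcal L_n(\hat\beta,\hat\gamma)\to_p\sigma^2m(\rho)<\sigma^2$.*

*(ii) If in addition the law of $\zeta_t$ is atomless, then $Z_\rho>0$ almost surely, and*
$$\|\hat g-g_0\|_\infty\ge Z_\rho-o_p(1),\qquad n^{1/(2\alpha+1)}\|\hat g-g_0\|_X^2\ge cZ_\rho^2-o_p(1).$$
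*If moreover the $X_t$ are almost surely distinct and have a bounded density, this order is exact: $\|\hat g-g_0\|_X^2=O_p(n^{-1/(2\alpha+1)})$.*

*(iii) If $\rho=\infty$, then $n^{-1}\inf\mathcal L_n\to0$ almost surely. Every estimator that attains the infimum up to $o_p(n)$ satisfies $\|\hat\theta\|\to_p\infty$.*

If the orders are selected from the data, no fixed radius above one is safe.

**Corollary 1** *Assume (A1)–(A4) and fix $1<\rho<\infty$. With probability tending to one, any criterion of the form $\log(n^{-1}\inf\mathcal L_n)+o_p(1)$, such as BIC, prefers the orders $(p+1,q+1)$ to the true orders $(p,q)$.*

We next determine the size of $\rho_*$. Let $\lambda_{1*},\dots,\lambda_{q*}$ be the inverse roots of $\theta_*$, and put
$$N=\max_{z\in\mathbb T}\sum_{j=1}^q\frac{1-|\lambda_{j*}|^2}{|z-\lambda_{j*}|^2}\ \ge q .$$

**Theorem 3** *There is an absolute constant $C$ such that, under (A2),*
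$$0<\log\rho_*\le\min\{1/q,\ C/N\}.$$
*If $p=0$, then also $\log\rho_*\ge1/(10N)$.*

Finally, suppose that $g_0$ is known. Let $\ell_n(\gamma)$ be the criterion computed from $r_t=\epsilon_t$. This is the textbook conditional sum of squares of an ARMA process. Define the random set and value
$$\mathcal A_\rho=\{\gamma\in\Xi_\rho:\phi F/\theta\text{ has no pole in }\mathbb D\},\qquad m_F(\rho)=\inf_{\mathcal A_\rho}V .$$

**Theorem 4** *Assume (A2) and (A3), with atomless innovations, and let $1\le\rho\le\infty$. Almost surely, $n^{-1}\inf_{\Xi_\rho}\ell_n\to\sigma^2m_F(\rho)$, and the following hold for every sequence $\tilde\gamma_n\in\Xi_\rho$ that attains the infimum up to $o(n)$.*

*(i) If $m_F(\rho)<1$, then $\tilde\gamma_n\notin\Xi_1$ for all large $n$.*

*(ii) If $V>1$ on $\mathcal A_\rho\setminus\{\gamma_*\}$, then $\tilde\gamma_n\to\gamma_*$. This is the case whenever $F$ has no zero with $1/\rho\le|z|\le1/\rho_*$.*

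*If $\rho>\rho_*$ and the law of $\zeta_t$ has support $\mathbb R$, both cases have positive probability.*

For such innovations the critical radius is the same whether or not $g_0$ is known. Beyond it, the oracle fails with a probability strictly between zero and one, whereas the spline estimator fails with probability tending to one. The oracle must find suitable zeros of $F$, while the spline can create them.

## 4 Examples

*Example 1* Let $p=0$ and $q=1$. For $|\theta_1|>1$,
$$V=\frac{1+\theta_{1*}^2-2\theta_{1*}/\theta_1}{\theta_1^2-1},\qquad\text{so}\qquad \rho_*=\frac{\sqrt{8+\theta_{1*}^2}-|\theta_{1*}|}{2}.$$
The radius is $\sqrt2$ for white noise, and $\rho_*-1\sim(1-|\theta_{1*}|)/3$ near the unit root.

*Example 2* Let $p,q\ge1$. The choice $\phi(z)=1-z/\rho$ and $\theta(z)=1-\rho z$ gives $V=\rho^{-2}\int|\psi|^2$. Hence $\rho_*^2\le\operatorname{Var}(\epsilon_t)/\sigma^2$. For the model $(\phi_{1*},\theta_{1*})=(0.2,-0.5)$ in Table 1 of Zheng et al. (2024), this ratio is $35/32$, and so $\rho_*<1.046$.

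*Example 3* Fit an MA(1) model to Gaussian white noise with known mean, minimizing over $\theta_1\in\mathbb R$. Let $K$ be the number of real zeros of $F$ in $(-2^{-1/2},2^{-1/2})$. By Theorem 4 and Example 1, the estimator converges to zero exactly when $K=0$, up to a null set.

The real zeros of $F$ have intensity $1/\{\pi(1-x^2)\}$ (Edelman and Kostlan 1995), so $EK=\pi^{-1}\log(3+2\sqrt2)$. The values $F(\pm2^{-1/2})$ have correlation $1/3$, so $P(K\text{ odd})=\pi^{-1}\arccos(1/3)$. Since
$$P(K\text{ odd})\le P(K\ge1)\le\tfrac12\{EK+P(K\text{ odd})\},$$
the probability of failure lies between $0.39$ and $0.48$.

## 5 Concluding remarks

Under (A1)–(A4) with atomless innovations, the local theory of joint least squares holds globally exactly for $\rho\le\rho_*$. The closed invertibility region is always a valid parameter space, and no margin from its boundary is needed. By Theorem 3, no larger radius works for all true parameters, because $N$ is unbounded.

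Our results are asymptotic and concern exact global minimization. They do not conflict with simulations in which a local search, started at invertible values, performs well. For $p\ge1$ we have characterized $\rho_*$ by (2) and bounded it above, but we have no explicit matching lower bound.

## Appendix

### A. The main results and proofs

Let $T(a)$ be the $n\times n$ lower triangular Toeplitz matrix formed from the Taylor coefficients of $a$ at zero. Then $T(ab)=T(a)T(b)$ and $\|T(a)\|\le\sum|a_k|$. Let $\epsilon$, $\zeta$ and $\mathbf g_0$ be the vectors with entries $\epsilon_t$, $\zeta_t$ and $g_0(X_t)$ for $1\le t\le n$.

Put $\Delta=W\beta-\mathbf g_0$, with values $\hat\Delta$ and $\Delta_*$ at $\hat\beta$ and $\beta_*$. Then
$$T(\theta)u=T(\phi)r,\qquad r=\epsilon-\Delta,\qquad \|\Delta_*\|^2\le CJ,\qquad J=o(\sqrt n).$$
Let $\Pi$ be the orthogonal projection onto the span of the columns of $T(z^i)(W,\mathbf g_0)$, $0\le i\le p$. It depends only on the covariates and has rank $O(J)$. Its range contains $\Delta$ and $T(\phi)\Delta$.

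For $r\in\mathbb R^n$, write $r(z)=\sum_{t=1}^nr_tz^{t-1}$. For bounded $\gamma$, the recursion gives
$$|\theta(z)u(z)-\phi(z)r(z)|\le C|z|^n(\|u\|+\|r\|),\qquad z\in\mathbb D.\tag{3}$$

**Proposition 1** *Assume (A2) and let $\rho<\infty$.*

*(i) $V$ has compact sublevel sets in $\Xi_\rho$. On $\Xi_1$ we have $V\ge1$, with equality only at $\gamma_*$.*

*(ii) If $\rho>1$ and $\gamma\in\mathcal M_\rho$, then every inverse root of $\theta$ has modulus less than $1$ or equal to $\rho$, and $\phi$ has no zero in $\overline{\mathbb D}$.*

*(iii) We have $1<\rho_*<\infty$ and $m(\rho_*)=1$. Also $\mathcal M_\rho=\{\gamma_*\}$ for $\rho<\rho_*$, and $m(\rho)\to0$ as $\rho\to\infty$.*

*Proof.* (i) Fatou's lemma shows that $V$ is lower semicontinuous. On $\Xi_\rho$, the polynomial $\theta$ ranges over a compact set and $V\ge c\|\phi\|^2$. If $\gamma\in\Xi_1$ and $V(\gamma)<\infty$, then $\phi\psi/\theta$ is analytic on $\overline{\mathbb D}$ and equals one at zero. Hence
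$$V(\gamma)=1+\int|\phi\psi/\theta-1|^2,\tag{4}$$
and Remark 1 settles the case of equality.

(ii) The function $s\mapsto|1-se^{i\omega}|$ is strictly increasing on $[1,\infty)$. Moving an inverse root with modulus in $[1,\rho)$ outwards, together with its conjugate, would therefore decrease $V$. Next, $\phi$ minimizes $\int|\phi|^2w$ for the positive continuous weight $w=|\psi/\theta|^2$. Such a prediction polynomial has no zero in $\overline{\mathbb D}$ (Szegő 1975, Chapter XI).

(iii) Taking $\theta=1-\rho z$ and $\phi=\phi_*$ gives $m(\rho)\le C(\rho-1)^{-2}$. If $\rho_*=1$, there are $\gamma_j\in\Xi_{1+1/j}$ with $V(\gamma_j)<1$. By (i) they converge to $\gamma_*$. This is an interior point of $\Xi_1$, which contradicts (i).

By (ii), $V$ is continuous at each point of $\mathcal M_{\rho_*}$. If $m(\rho_*)<1$, shrinking the inverse roots slightly would give $m(\rho)<1$ for some $\rho<\rho_*$, which is impossible. Finally, if $\rho<\rho_*$, then $\mathcal M_\rho\subset\mathcal M_{\rho_*}$. So (ii) gives $\mathcal M_\rho\subset\Xi_1$, and (i) applies. □

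**Proposition 2** *Assume (A1)–(A4) and $\rho<\infty$. A global minimizer exists with probability tending to one, and*
$$n^{-1}\mathcal L_n(\hat\beta,\hat\gamma)\to_p\sigma^2m(\rho),\qquad \operatorname{dist}(\hat\gamma,\mathcal M_\rho)\to_p0 .$$

*Proof.* The matrix $T(\phi/\theta)$ is always invertible, so $\min_\beta\mathcal L_n$ is continuous in $\gamma$. Existence then follows from Lemma 2(i). By Proposition 1, Lemma 4 applies at any point of $\mathcal M_\rho$ and gives the upper bound for the minimum. Lemma 2(ii) gives the lower bound. For $\delta>0$, the infimum of $V$ on $\{\gamma\in\Xi_\rho:\operatorname{dist}(\gamma,\mathcal M_\rho)\ge\delta\}$ exceeds $m(\rho)$. By Lemma 2(ii), this set contains $\hat\gamma$ with probability tending to zero. □

Consequently, with probability tending to one, $\hat\gamma$ lies in a fixed compact subset of $\Xi_\rho$ to which Lemma 2(iii) applies.

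**Proposition 3** *Assume (A1)–(A4) and $1<\rho<\infty$. On the event $\{\hat\gamma\notin\Xi_1\}$, we have $\|\hat g-g_0\|_\infty\ge Z_\rho-o_p(1)$. If the law of $\zeta_t$ is atomless, then $Z_\rho>0$ almost surely.*

*Proof.* Let $\hat z\in\mathbb D$ be a zero of $\hat\theta$. By Propositions 1 and 2,
$$|\hat z|=1/\rho+o_p(1),\qquad 1/\hat\phi(\hat z)=O_p(1),\qquad \|u\|=O_p(\sqrt n),$$
and $\|r\|=\|T(\hat\theta/\hat\phi)u\|=O_p(\sqrt n)$. Thus (3) gives $r(\hat z)=o_p(1)$. Since $\epsilon(z)\to F(z)$ locally uniformly in $\mathbb D$,
$$|F(\hat z)|\le|\hat\Delta(\hat z)|+o_p(1)\le\frac{\|\hat g-g_0\|_\infty}{1-|\hat z|}+o_p(1).$$
This proves the first claim.

For the second, write $F=\psi(\zeta_1+H)$, where $H$ is analytic in $\mathbb D$ and independent of $\zeta_1$. On the circle $|z|=1/\rho$, the real analytic function $\operatorname{Im}H$ has finitely many zeros unless $H$ is constant. In either case $H$ takes finitely many real values on that circle. Almost surely $-\zeta_1$ is none of them. □

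**Proof of Theorem 1:** *Consistency.* For $\rho<\rho_*$, Propositions 1 and 2 give $\hat\gamma\to_p\gamma_*$. Now let $\rho=\rho_*$, and put $M_\gamma=T(\phi/\theta)^\top T(\phi/\theta)$. Lemma 1 gives
$$\mathcal L_n(\beta_*,\gamma_*)=\epsilon^\top M_{\gamma_*}\epsilon-2\Delta_*^\top\Pi M_{\gamma_*}\epsilon+O(J)=\|\zeta\|^2+O_p(\sqrt n).$$
Since $V\ge1$ on $\Xi_{\rho_*}$, Lemma 2(iii) yields $\|\hat\Delta\|^2=O_p(\sqrt n)$. By Lemma 3,
$$\|\hat g-g_*\|_\infty^2=O_p(J/\sqrt n)=o_p(1).$$
Proposition 3 now shows that $P(\hat\gamma\in\Xi_1)\to1$. On that event the estimator is also a global minimizer for $\rho=1$, so it is consistent.

*Rate.* On a small neighbourhood of $\gamma_*$, we have $cI\le M_\gamma\le CI$ and $\|\partial_iM_\gamma\|\le C$. By Lemma 1(b) and (c), uniformly on this neighbourhood,
$$\|\Pi M_\gamma\epsilon\|+\|\Pi(\partial_iM_\gamma)\epsilon\|=O_p(\sqrt J).\tag{5}$$
The inequality $\mathcal L_n(\hat\beta,\hat\gamma)\le\mathcal L_n(\beta_*,\hat\gamma)$ therefore gives
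$$c\|\hat\Delta\|^2\le O_p(\sqrt J)\|\hat\Delta\|+O_p(J),$$
so $\|\hat\Delta\|^2=O_p(J)$. Lemma 3 gives $\|\hat g-g_*\|_X^2=O_p(J/n)$ and $\|\hat g-g_*\|_\infty^2=O_p(J^2/n)$. With Remark 1, these prove the first two claims.

*Normality.* Note that $\ell_n(\gamma)=\epsilon^\top M_\gamma\epsilon$. The first order condition in $\gamma$, together with (5), gives $\nabla\ell_n(\hat\gamma)=O_p(J)=o_p(\sqrt n)$.

By Lemma 1, $n^{-1}\nabla^2\ell_n\to_p\sigma^2\nabla^2V$ uniformly near $\gamma_*$. By (4), $\sigma^2\nabla^2V(\gamma_*)=2\Sigma$. The matrix $\Sigma$ is nonsingular: a null vector would give polynomials that vanish at zero and satisfy the identity in Remark 1, so both would be zero.

At $\gamma_*$, the $t$th entry of $T(\phi/\theta)\epsilon$ and its gradient differ from $\zeta_t$ and $-Q_t$ by terms whose $L_2$ norms decay geometrically in $t$. Hence
$$\nabla\ell_n(\gamma_*)=-2\sum_{t=1}^n\zeta_tQ_t+O_p(1).$$
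The summands are stationary ergodic martingale differences with covariance $\sigma^2\Sigma$, so they obey the central limit theorem (Billingsley 1961). A Taylor expansion of $\nabla\ell_n$ completes the proof. □

**Proof of Theorem 2:** (i) Since $m(\rho)<1$, Proposition 1 shows that every point of $\mathcal M_\rho$ has an inverse root of modulus $\rho$. Now apply Proposition 2.

(ii) Proposition 3 gives the first inequality. Lemma 3 gives
$$\|\hat g-g_0\|_X\ge cJ^{-1/2}\|\hat g-g_*\|_\infty-CJ^{-\alpha},$$
which proves the second.

For the upper bound, fix $\gamma\in\mathcal M_\rho$ and take the spline in the last sentence of Lemma 4. The bounded density and Lemma 3 give $\|\Delta\|^2=O_p(n/J)$. Let $S$ be the symmetric Toeplitz matrix with symbol $|\phi/\theta|^2$. It equals $T(b)+T(b)^\top$ for a power series $b$ with geometrically decaying coefficients. By (8) and Lemma 1,
$$\mathcal L_n(\beta,\gamma)\le(\epsilon-\Delta)^\top S(\epsilon-\Delta)=\|\zeta\|^2m(\rho)+O_p(\sqrt n)+O_p(\sqrt J)\|\Delta\|+O(\|\Delta\|^2).$$
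The three remainders are $O_p(n/J)$. Lemma 2(iii) then gives $\|\hat\Delta\|^2=O_p(n/J)$, and Lemma 3 gives the claim.

(iii) Apply Lemma 4 and let $\rho\to\infty$, using $m(\rho)\to0$. Any set on which $\theta$ is bounded lies in some $\Xi_\rho$ with $\rho<\infty$. On that set the normalized minimum tends to $\sigma^2m(\rho)>0$. □

**Proof of Corollary 1:** Take $(\phi,\theta)\in\mathcal M_\rho$. The pair $\big((1-z/\rho)\phi,\ (1-\rho z)\theta\big)$ has orders $(p+1,q+1)$ and $V=m(\rho)/\rho^2$. Compare Lemma 4 for this pair with Proposition 2. □

**Proof of Theorem 3:** Let $U(z)=z^q\theta_*(1/z)/\theta_*(z)$. This is a Blaschke product with zeros $\lambda_{j*}$. On $\mathbb T$, the derivative of its argument is $|U'|$, which equals the sum of the Poisson kernels of its zeros. Thus $N=\max_{\mathbb T}|U'|$. For the two upper bounds we take $\phi=\phi_*$.

*The bound $1/q$.* Put $a=U(0)$, and choose $\tau=\pm3^{-1/2}$ with $\tau a\ge0$. The polynomial $\theta=\theta_*(1+\tau U)/(1+\tau a)$ has no zero in $\overline{\mathbb D}$. The product of the moduli of its inverse roots is $|a+\tau|/(1+\tau a)\ge|\tau|$. On $\mathbb T$,
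$$\frac{1-\tau^2}{|1+\tau U|^2}=\operatorname{Re}\frac{1-\tau U}{1+\tau U},$$
so $V=(1-\tau^2a^2)/(1-\tau^2)\le3/2$.

Move every inverse root of modulus $s\ge1/\rho$ radially to modulus $\rho$. Since $|1-se^{i\omega}|^2/s=s+s^{-1}-2\cos\omega$, each move multiplies $|\theta|^2$ pointwise by at least $\rho/s\ge\rho s$. An unmoved root contributes the factor $1\ge\rho s$. Hence $m(\rho)\le(3\sqrt3/2)\rho^{-q}$, which is less than one at $\rho=e^{1/q}$.

*The bound $C/N$.* We use the theorems of Montel and Marty (Schiff 1993) in the following form. If $f$ is meromorphic in a disc of radius $t$ and omits the values $\pm1/10$ and $10$, then $|f'|/(1+|f|^2)\le C_0/t$ at the centre, where $C_0$ is absolute. Put $t=3C_0/N$. We may assume $t\le1/8$, since otherwise the previous bound suffices.

There is a point $w$ with $1-t<|w|<1$ and $\tau:=U(w)\in\{\pm1/10\}$. Otherwise, by the reflection $U(1/\bar z)=1/\overline{U(z)}$, the function $U$ would omit the three values in every disc of radius $t$ centred on $\mathbb T$. This would give $N/2\le N/3$.

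Let $b(z)=\prod_{v\in\{w,\bar w\}}(z-v)/(1-\bar vz)$, with a single factor if $w$ is real. Put $\mu=b(0)$ and
$$h=b(1-\tau U)+\tau\mu U,\qquad \theta=\theta_*h/\mu .$$
The polynomial $\theta_*(1-\tau U)$ vanishes at the poles of $b$. Hence $\theta$ is a real polynomial of degree at most $q$, and $\theta(0)=1$.

On $\mathbb T$ we have $h=b(1-\eta)$, where $\eta=\tau U(1-\mu\bar b)$ and $|\eta|\le1/5$. Writing $U=\tau+bG$ with $G$ analytic on $\overline{\mathbb D}$, we find
$$\int\eta=\int|\eta|^2=\tau^2(1-\mu^2).$$
Also $|1-\eta|^{-2}\le1+2\operatorname{Re}\eta+5|\eta|^2$. Therefore
$$V(\phi_*,\theta)=\mu^2\int|1-\eta|^{-2}\le\mu^2\{1+7\tau^2(1-\mu^2)\}<1 .$$
At a zero $z\in\mathbb D$ of $h$ we have $|b(z)|\le1/9$, so one factor of $b$ has modulus at most $1/3$. This implies $1-|z|\le2(1-|w|)\le2t$. Hence $\log\rho_*\le-\log(1-2t)\le3t$.

*The lower bound.* Let $p=0$, $\rho>\rho_*$ and $\theta\in\mathcal M_\rho$. Then $\theta$ has $k\ge1$ inverse roots of modulus $\rho$, and its other inverse roots lie in $\mathbb D$. Replace each of the $k$ roots $\lambda$ by $1/\bar\lambda$ to obtain $\theta_o$, and put $h=\theta_*/\theta_o$. Since $|\theta|=\rho^k|\theta_o|$ on $\mathbb T$, (4) gives
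$$\int|h-1|^2<\rho^{2k}-1 .$$

Let $U_o(z)=z^q\theta_o(1/z)/\theta_o(z)$. On $\mathbb T$ we have $U_o\bar U=e^{i\chi}$, where $\chi=2\arg h$ is periodic and $\chi'=|U_o'|-|U'|$. Hence $\int(1-\cos\chi)\chi'=0$. Also $1-\cos\chi=2\sin^2(\arg h)\le2|h-1|^2$. It follows that
$$\int(1-\cos\chi)|U_o'|=\int(1-\cos\chi)|U'|\le2N(\rho^{2k}-1).\tag{6}$$

Let $w$ be one of the $k$ reflected zeros of $U_o$, so that $|w|=1/\rho$. Let $P_w$ be its Poisson kernel. Since $U_o(w)=0$, the Cauchy–Schwarz inequality gives
$$\Big|\int P_wU_o\bar U\Big|^2=\Big|\int P_wU_o\big(\bar U-\overline{U(w)}\big)\Big|^2\le1-|U(w)|^2 .$$
Applying $1-\prod a_j\le\sum(1-a_j)$ to the squared moduli of the factors of $U(w)$, we get
$$1-|U(w)|^2\le(1-|w|^2)\sum_j\frac{1-|\lambda_{j*}|^2}{|1-\bar\lambda_{j*}w|^2}.$$
The sum is subharmonic in $w$, so it is at most $N$. With $x=2N\log\rho$, we obtain $\int P_w(1-\cos\chi)\ge1-\sqrt x$.

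The function $|U_o'|$ dominates the sum of these $k$ kernels. By (6), convexity and $k\le N$,
$$k(1-\sqrt x)\le2N(e^{kx/N}-1)\le2k(e^x-1).$$
This fails for $x\le1/5$. Hence $\log\rho>1/(10N)$, and we let $\rho\downarrow\rho_*$. □

**Proof of Theorem 4:** We work on the almost sure event that $\epsilon_1\ne0$ and that the sample autocovariances of $\epsilon$ converge to their expectations at every lag.

*Upper bound.* Let $\gamma\in\mathcal A_\rho$ with $V(\gamma)<\infty$. Then $a=\phi/\theta$ has no pole on $\mathbb T$. Let $\sum a_kz^k$ be its Laurent expansion there. Since $aF$ is analytic in $\mathbb D$, its Taylor coefficients equal its Laurent coefficients just inside $\mathbb T$. Thus $u_t=\sum_{s\ge1}a_{t-s}\epsilon_s$.

The terms with $|t-s|>K$ contribute at most $C\sum_{|k|>K}|a_k|\sqrt{n+|k|}$ to $\|u\|$. Letting $n\to\infty$ and then $K\to\infty$ gives $\ell_n(\gamma)/n\to\sigma^2V(\gamma)$.

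*Lower bound.* Let $\gamma_n\in\Xi_\rho$ satisfy $\ell_n(\gamma_n)=O(n)$. Divide both polynomials by the norm of their joint coefficient vector, including the constant terms. Along a subsequence, the rescaled pair $(\phi_n,\theta_n)$ converges to a nonzero pair $(\phi,\theta)$. The relation $T(\theta_n)u=T(\phi_n)\epsilon$ and inequality (3) remain valid. For every vector $v$,
$$\ell_n(\gamma_n)\ge2\langle v,T(\phi_n)\epsilon\rangle-\|T(\theta_n)^\top v\|^2 .$$
Take $v_t=d(B)\epsilon_t$ for a real Laurent polynomial $d$. The right side divided by $n$ tends to $\sigma^2D_{d\psi}(\phi,\theta)$, with $D$ as in the proof of Lemma 2. Taking the supremum over $d$ shows that $\theta\not\equiv0$ and that
$$\liminf n^{-1}\ell_n(\gamma_n)\ge\sigma^2\int|\phi\psi/\theta|^2$$
along the subsequence.

By (3), $u(z)\to\phi F/\theta$ uniformly on every circle $|z|=s<1$ that avoids the zeros of $\theta$. By the maximum principle, $u(z)$ converges inside these circles too. So $\phi F/\theta$ is analytic in $\mathbb D$, and its value at zero is $u_1=\epsilon_1=F(0)$. Thus $(\phi/\theta)(0)=1$.

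After cancelling a power of $z$ and rescaling, $(\phi,\theta)$ is therefore a point of $\mathcal A_\rho$. (If $\rho<\infty$, then $\theta\not\equiv0$ forces the normalizing constants to be bounded, so the limit lies in $\Xi_\rho$.) This proves the convergence of the minimum.

*The two cases.* Statement (i) follows because $m_F(1)=1$. In case (ii), every limit pair obtained from $\tilde\gamma_n$ satisfies $\phi/\theta=1/\psi$. By Remark 1 it is a multiple of $(\phi_*,\theta_*)$, so $\tilde\gamma_n\to\gamma_*$.

If $F$ has no zero in the stated annulus, cancelling common factors sends each point of $\mathcal A_\rho$ into some $\Xi_{\rho'}$ with $\rho'<\rho_*$. Proposition 1(iii) and Remark 1 then give the hypothesis of (ii).

*Positive probabilities.* Given $\{\zeta_t\}_{t\le0}$, the function $F/\psi$ is a fixed analytic function plus $\sum_{t\ge1}\zeta_tz^{t-1}$. Suppose the innovations have support $\mathbb R$. Then, with positive probability, $F$ is within any given distance of any given real polynomial on any given compact subset of $\mathbb D$. Approximating the constant $1$ gives case (ii).

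For case (i), choose $\gamma$ with $V(\gamma)<1$ whose inverse roots have moduli less than $\rho$ and different from one. Let $F$ approximate $\theta$. By Rouché's theorem, $F$ has a conjugation-invariant collection of zeros close to the zeros of $\theta$ in $\mathbb D$. Substituting them for those zeros gives a point of $\mathcal A_\rho$ with $V<1$. □

### B. Preliminary lemmas

Conditions (A1)–(A4) are in force. For a Laurent series $a=\sum_{k\in\mathbb Z}a_kz^k$ on $\mathbb T$ with real coefficients, put $\bar a(z)=a(1/z)$. Let $[a]$ be the vector with entries $\sum_ka_k\zeta_{t-k}$, $1\le t\le n$, so that $\epsilon=[\psi]$.

Call a family of such series *regular* if $|a_k|\le Cs^{|k|}$ for common constants $C$ and $s<1$. Rational functions form a regular family if their coefficients range over a compact set on which the denominators have no zero in $\mathbb T$.

**Lemma 1** *The following hold uniformly over $a$ and $b$ in a regular family.*

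*(a) $\langle[a],[b]\rangle=\|\zeta\|^2\int a\bar b+O_p(\sqrt n)$.*

*(b) $\|\Pi[a]\|=O_p(\sqrt J)$.*

*(c) If $b$ is a power series, then $\|T(b)[a]-[ba]\|+\|T(b)^\top[a]-[\bar ba]\|=O_p(1)$.*

*Proof.* First take $a=z^j$ and $b=z^k$. If $j\ne k$, the inner product in (a) is a sum of $n$ centred uncorrelated variables of variance $\sigma^4$. If $j=k$, it differs from $\|\zeta\|^2$ by at most $2|j|$ squared innovations. For (b), independence gives $E\|\Pi[z^j]\|^2=\sigma^2E\operatorname{rank}\Pi$. Each difference in (c) has at most $k$ nonzero entries, each an innovation up to sign. Now sum these bounds against the geometric envelope. □

**Lemma 2** *Let $\rho<\infty$.*

*(i) With probability tending to one, $\mathcal L_n(\beta,\gamma)\ge n(c\|\phi\|-C)$ for all $\beta$ and all $\gamma\in\Xi_\rho$.*

*(ii) If $\mathcal K\subset\Xi_\rho$ is closed and $M<\inf_{\mathcal K}V$, then $P(\inf_{\mathbb R^J\times\mathcal K}\mathcal L_n>n\sigma^2M)\to1$.*

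*(iii) Let $\mathcal K\subset\Xi_\rho$ be a compact set on which $\phi$ has no zero in $\overline{\mathbb D}$ and $\theta$ has no zero in $\mathbb T$. Uniformly on $\mathbb R^J\times\mathcal K$,*
$$\mathcal L_n(\beta,\gamma)\ge\|\zeta\|^2V(\gamma)+c\|\Delta\|^2-O_p(\sqrt n).$$

*Proof.* For $f$ in a regular family, put
$$v=(I-\Pi)[f],\qquad D_f(\gamma)=\int\big(2\bar f\phi\psi-|\theta f|^2\big).$$
Since $v$ is orthogonal to $T(\phi)\Delta$, we have $\langle T(\theta)^\top v,u\rangle=\langle v,T(\phi)\epsilon\rangle$. By Lemma 1 and linearity in $\phi$, this equals
$$\|\zeta\|^2\int\bar f\phi\psi+(1+\|\phi\|)O_p(\sqrt n).$$
Lemma 1 also gives
$$\|T(\theta)^\top v\|^2=\|T(\theta)^\top[f]\|^2-2\langle\Pi T(\theta)T(\theta)^\top[f],\Pi[f]\rangle+O_p(J)=\|\zeta\|^2\int|\theta f|^2+O_p(\sqrt n).$$
Completing the square, we obtain, uniformly in $\beta$, $\gamma\in\Xi_\rho$ and $f$,
$$\mathcal L_n(\beta,\gamma)=\|\zeta\|^2D_f(\gamma)+\|u-T(\theta)^\top v\|^2+(1+\|\phi\|)O_p(\sqrt n).\tag{7}$$
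This identity does not involve $T(\theta)^{-1}$, so it holds across the unit circle.

(i) Take $f=\phi\psi/(1+\|\phi\|)$. These functions form a regular family, and $D_f\ge c(1+\|\phi\|)-C$.

(ii) By (i) we may assume that $\mathcal K$ is compact. We regularize the denominator as in Hannan (1973). At a fixed $\gamma$, take $f=\phi\psi/(\theta\bar\theta+s)$ with $s>0$. Then
$$D_f(\gamma)\ge\int\frac{|\phi\psi|^2}{|\theta|^2+s}\ \uparrow\ V(\gamma)\qquad\text{as }s\downarrow0 .$$
Fix $M'\in(M,\inf_{\mathcal K}V)$. Each $D_f$ is continuous, so finitely many sets $\{D_f>M'\}$ cover $\mathcal K$. Apply (7) to each.

(iii) Take $f=\phi\psi/(\theta\bar\theta)$, for which $D_f=V$. By Lemma 1,
$$T(\theta)\{u-T(\theta)^\top v\}=-T(\phi)\Delta+O_p(\sqrt J)$$
in norm. Both $\|T(\theta)\|$ and $\|T(\phi)^{-1}\|$ are bounded on $\mathcal K$. So the squared norm in (7) is at least $c\|\Delta\|^2-O_p(J)$. □

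**Lemma 3** *Every spline $h=b^\top\mathbf B$ satisfies $\|h\|_\infty^2\le CJ\|h\|_X^2$. With probability tending to one, $\frac12\|h\|_X^2\le n^{-1}\|Wb\|^2\le2\|h\|_X^2$ for all $b$.*

*Proof.* The B-splines are nonnegative and sum to one. Hence $\|h\|_\infty\le\|b\|$, and (A4) gives the first claim.

Let $\hat G=W^\top W/n$ and $K(x,y)=\{\mathbf B(x)^\top\mathbf B(y)\}^2\in[0,1]$. For independent copies $X,X'$ of $X_1$,
$$E\|\hat G-E\hat G\|_{\rm Frobenius}^2=n^{-2}\sum_{s,t}\{EK(X_s,X_t)-EK(X,X')\}\le C/n,$$
because each off-diagonal term is bounded by the mixing coefficient at lag $|s-t|$. Thus $\|\hat G-E\hat G\|=o_p(1/J)$, and (A4) gives the second claim. □

**Lemma 4** *Let $\gamma\in\Xi_\rho$, for any fitted orders, and suppose that $\theta$ has no zero in $\mathbb T$. Almost surely,*
$$\limsup_n\ n^{-1}\inf_{\mathbb R^J\times\Xi_\rho}\mathcal L_n\le\sigma^2V(\gamma).$$
*If the $X_t$ are almost surely distinct, then for large $n$ inequality (8) below holds at $\gamma$ itself, for a spline that differs from $g_*$ by a function of size $O_p(1)$ supported on a set of length $O(1/J)$.*

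*Proof.* Let $z_1,\dots,z_k$ be the zeros of $\theta$ in $\mathbb D$, and put $\theta_+(z)=\prod_j(z-z_j)$. If $\theta_+$ divides $r(z)$, then $\phi r/\theta$ is analytic on $\overline{\mathbb D}$. Parseval's identity then gives
$$\mathcal L_n(\beta,\gamma)\le\int|\phi/\theta|^2\,|\epsilon(z)-\Delta(z)|^2 .\tag{8}$$
Almost surely the sample autocovariances converge. Hence $n^{-1}\int w|\epsilon(z)|^2\to\sigma^2\int w|\psi|^2$ simultaneously for all continuous $w$. It therefore suffices to achieve divisibility with $\|\Delta\|^2=o(n)$, at parameters in $\Xi_\rho$ arbitrarily close to $\gamma$. If $k=0$, use $g_*$.

Let $k\ge1$. By ergodicity and (A4), the empirical law of the $X_t$ converges almost surely to an atomless law. So we can choose $k$ distinct values $x_1,\dots,x_k$ taken by the sequence $\{X_t\}_{t\ge1}$.

Let $b_i$ be the sum of the B-splines that do not vanish at $x_i$. Then $0\le b_i\le1$ and $b_i(x_i)=1$, and $b_i$ is supported within $C/J$ of $x_i$. It follows that $n^{-1}\sum_tb_i(X_t)^2\to0$. By dominated convergence, locally uniformly in $\mathbb D$,
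$$G_{in}(z):=\sum_{t=1}^nb_i(X_t)z^{t-1}\ \to\ G_i(z):=\sum_{t\ge1}1\{X_t=x_i\}z^{t-1}.$$

The $G_i$ are linearly independent, so $\det(G_i(z_j))$ is a nonzero analytic function on $\mathbb D^k$. Consider the configurations with the same pattern of real zeros and conjugate pairs as that of $\theta_+$. After a linear change of coordinates, they form an open subset of $\mathbb R^k\subset\mathbb C^k$. The determinant is therefore nonzero on a dense subset of them. By an arbitrarily small perturbation of $\gamma$ within $\Xi_\rho$, which does not depend on $n$, we may assume that it is nonzero at $(z_1,\dots,z_k)$.

For large $n$, the system
$$\sum_{i=1}^ka_iG_{in}(z_j)=\sum_{t=1}^n\{Y_t-g_*(X_t)\}z_j^{t-1},\qquad j=1,\dots,k,$$
has a unique solution. The solution is real by conjugation symmetry. It is bounded in $n$, because the right side tends to $F(z_j)$. For the spline $g_*+\sum a_ib_i$, the polynomial $r(z)$ vanishes at the distinct points $z_j$, and $\|\Delta\|^2=o(n)$. This proves the first claim.

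If the $X_t$ are distinct, take $x_i=X_i$. The remainder of $G_{in}$ modulo $\theta_+$ then tends to $z^{i-1}$. These limits form a basis of the polynomials of degree less than $k$. So bounded coefficients $a_i$ achieve divisibility without perturbing $\gamma$. □
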